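# Sub-Gaussian Risk Estimation and Nearly Optimal Tuning of Kernel Conditional Quantiles with Integer Scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** Band- and binwidths for kernel conditional quantiles are commonly chosen by deleting observations. With discrete data, one deletion can change the whole fit, so the criterion may say little about the estimator that is finally used. We show that the risk of the full-sample fit can be estimated from that same sample almost as well as from an independent test sample. Suppose that the loss is bounded and that each prediction is a function of a sum over the data in a finite abelian group $\Gamma$. We construct a risk estimate whose error is sub-Gaussian at scale $n^{-1/2}\log^6(n|\Gamma|)$, for independent observations from any distribution on any space. For a bounded response and $N$ kernel quantile estimators with monotone integer scores bounded by $Q$, minimizing the estimate gives regret $O(\log^6(nQ)\sqrt{\log(2N)/n})$ relative to the candidate that is best for the sample at hand. This is optimal up to the factor $\log^6(nQ)$ for every $2\le N\le 2^n$. Delete-one cross-validation can have constant regret against the same benchmark. The construction is explicit but not computationally efficient.

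*Key words and phrases:* Bandwidth selection, binning, cross-validation, distribution-free inference, extrapolation, oracle inequality.

## 1. Introduction

Conditional quantiles of counts, such as days in hospital given the severity of a disease, can be estimated by pooling neighboring covariate levels. De Gooijer and Yuan (2011) do this by binning the response and smoothing the grid counts with a discrete kernel. They choose the bandwidth and the binwidth jointly, by delete-one cross-validation (CV) under the check loss. Their theory concerns deterministic smoothing parameters. It leaves open how closely any data-driven choice can approach the best one, and how accurately the resulting fit can be assessed.

An independent test sample of size $n$ would settle both questions. By Hoeffding's inequality it determines the risks of $N$ fitted candidates simultaneously to order $\sqrt{\log(2N)/n}$. Data splitting gives bounds of this type, but for estimators fitted to part of the data; see Devroye, Györfi, and Lugosi (1996, Ch. 25). The recent sharp bounds for multifold CV of Du, Liu, Li, and Guo (2026) also concern the fits on the folds. For a discrete quantile the distinction matters, because the risk can jump when a few observations are added.

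The closest published result for the full-sample fit that we know of is due to Devroye and Wagner (1979). It treats kernel classification rules, which include kernel medians of a binary response. For suitable kernels, the delete-one estimate has mean squared error at most $An^{-1/2}$, with $A$ depending on the kernel, and this order is attained. The root mean squared error is thus $n^{-1/4}$. Nachum, Urbanke, and Weinberger (2025, 2026) show that $k$-fold CV can have mean squared error of order $\sqrt k/n$ already for a majority vote. Hall and Kang (2005) find that CV chooses classification bandwidths poorly even under smooth densities. The exponential bounds of Bousquet and Elisseeff (2002) and Feldman and Vondrák (2019) require uniform stability, which sample quantiles lack.

We prove that, up to logarithmic factors, the test sample is unnecessary. The only structure we use is that, with discrete data, each prediction is computed from a few integer sums. If the loss is bounded by one and the sums for one prediction lie in a finite group $\Gamma$, then Theorem 1 gives a statistic $\hat R$ for the risk $R$ of the full-sample fit such that

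$$
\Pr(|\hat R-R|>\epsilon)\le 2\exp\{-cn\epsilon^2/\log^{12}(n|\Gamma|)\}\qquad\text{for all }\epsilon>0 .
$$

The constant $c$ is absolute. Nothing is assumed about the distribution, the number of covariates, or the shape of the kernel.

The exponent $n\epsilon^2$ is what tuning requires. A variance bound would cost a factor $\sqrt N$ over $N$ candidates, and an exponent $n\epsilon^k$ with $k>2$ would give only the rate $(\log N/n)^{1/k}$. Our bound gives the test-sample rate in both $n$ and $N$, up to logarithms (Theorems 2 and 3). It therefore permits a search over exponentially many candidates, as when each of many covariates has its own bandwidth.

The estimate deletes some observations and duplicates others in a way that preserves the sums at a set of *anchor* points. The deleted observations are then used for validation. With $t$ anchors, they leak information of order $t$ into the fit, up to logarithms. What remains to be estimated at that stage, however, has variance of order $1/t$ in every direction. The two effects cancel at each dyadic value of $t$.

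Several ingredients have precedents. Deleting and duplicating within pairs is half-sampling (McCarthy (1969)), and extrapolating to zero perturbation is the idea of Cook and Stefanski (1994). Matching subset sums goes back to Beck (1981), and conditioning on random coordinates to remove correlations appears in Montanari (2008). Lemma 2 adapts the sampling argument of Schapire, Freund, Bartlett, and Lee (1998) and Langford, Seeger, and Megiddo (2001). Inequality (A.2) is a description-length bound of the kind used by Dwork et al. (2015).

Section 2 describes the estimators and Section 3 the risk estimate. Results are stated in Section 4 and their scope is discussed in Section 5. Section 6 gives an example in which delete-one CV fails, and Section 7 concludes. The theorems are proved in the Appendix.

## 2. Binned Quantiles and Additive Rules

Throughout, $Z_1,\ldots,Z_n$ $(n\ge3)$ are independent with common law $P$ on a measurable space $\mathcal Z$, and all given functions are measurable. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

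### 2.1. Kernel conditional quantiles

Let $Z=(X,Y)$ with $Y\in[0,B]$, and fix $\alpha\in(0,1)$. Given *scores* $a_\tau(x,z)$, $0\le\tau\le B$, consider the estimator

$$
\hat\theta(x)=\int_0^B I\Big(\sum_{i=1}^n a_\tau(x,Z_i)<0\Big)d\tau . \tag{2.1}
$$

Its risk is $R=\int\rho_\alpha(y-\hat\theta(x))\,P(dx,dy)$, where $\rho_\alpha(u)=u\{\alpha-I(u<0)\}$. This is a random variable, since it depends on the sample. We use two conditions.

**A.1** The score $a_\tau(x,z)$ is nondecreasing in $\tau$.

**A.2** The scores are integers of absolute value at most $Q$, where $Q\ge 1$ is an integer.

For example, let $X$, $Y$, $B$ and the bandwidth $h$ be integers, and let $\alpha=\alpha_1/\alpha_2$ be a ratio of positive integers. Take $M$ bins of width $\delta=B/M$. Let $F_\delta(\tau,y)$ equal $\sum_{k=0}^{\ell}(1-|y/\delta-k|)^+$ at $\tau=\ell\delta$, and be linear in $\tau$ between grid points. Then

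$$
a_\tau(x,(x',y'))=\alpha_2B^2\,\{h^2-(x-x')^2\}^+\,\{F_\delta(\lceil\tau\rceil,y')-\alpha\}
$$

satisfies A.1 and A.2 with $Q=\alpha_2B^2h^2$. Apart from grid conventions and boundary correction, (2.1) is now the integer-valued estimator of De Gooijer and Yuan (2011) for untransformed data. The quadratic kernel may be replaced by any bounded nonnegative integer weights $w(x,x')$ on any covariate space.

### 2.2. Additive rules

An *additive rule* consists of a finite abelian group $\Gamma$ and known functions $a:\mathcal Z\times\mathcal Z\to\Gamma$ and $H:\mathcal Z\times\Gamma\to[-1,1]$. For a list $\mathbf u=(u_1,u_2,\ldots)$ of points, put $S_z(\mathbf u)=\sum_i a(z,u_i)$, and abbreviate $S_z=S_z(Z_1,\ldots,Z_n)$. The loss at a new point $z$ is $H(z,S_z)$. We write

$$
R=\int H(z,S_z)\,P(dz),\qquad b=\log(n|\Gamma|).
$$

A prediction that is any function of $d$ sums of integers bounded by $Q$ has this form, for any loss bounded by one. One takes $\Gamma=(\mathbb Z/(2nQ+1)\mathbb Z)^d$.

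Note that $b$ measures the information used for *one* prediction. Different points may use unrelated sums, and the fitted function as a whole may determine the entire sample.

## 3. The Risk Estimate

### 3.1. Anchored swaps

Put $K=\lceil b\rceil$, $J=128K^2$ and $m=\lfloor n/(4J+1)\rfloor$. If $m<32b$, set $\hat R=0$. Otherwise let $t^*$ be the largest power of two not exceeding $m/(32b)$, and let $\mathcal T=\{1,2,4,\ldots,t^*\}$.

Designate $m$ observations as anchors $T_1,\ldots,T_m$. From the others, form two groups of $J$ disjoint blocks, each block consisting of $m$ pairs. This allocation is fixed in advance. All $n$ observations still contribute to $S_z$.

A *perturbation* is a family $\pi=(\pi_z)_{z\in\mathcal Z}$ of signed measures on $\Gamma$, possibly depending on the data. Perturbations are multiplied by convolution at each $z$, and $1$ denotes the unit mass at zero. Set

$$
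\|\pi\|=\sup_z\sum_{x\in\Gamma}|\pi_z(x)|,\qquad R(\pi)=\int\sum_{x\in\Gamma}H(z,S_z+x)\,\pi_z(x)\,P(dz).
$$

Our target is $R=R(1)$.

Fix a block $j$, with pairs $(Z_{i,0},Z_{i,1})$, $i\le m$, and fix $t\in\mathcal T$. For $\sigma\in\{0,1\}^m$ write $\mathbf Z_\sigma=(Z_{i,\sigma_i})_{i\le m}$. The *fingerprint* of a list is

$$
\phi_t(\mathbf u)=(S_{T_1}(\mathbf u),\ldots,S_{T_t}(\mathbf u))\in\Gamma^t .
$$

Draw $\sigma$ uniformly. Then draw $\sigma'$ uniformly among the vectors with $\phi_t(\mathbf Z_{\sigma'})=\phi_t(\mathbf Z_\sigma)$, and let $\mathcal D=\{i:\sigma_i\ne\sigma_i'\}$. Replacing $\mathbf Z_\sigma$ by $\mathbf Z_{\sigma'}$ deletes $Z_{i,\sigma_i}$ and duplicates its partner, for each $i\in\mathcal D$.

Let $\xi_{j,t}$ be the perturbation given by the law of $S_z(\mathbf Z_{\sigma'})-S_z(\mathbf Z_\sigma)$, conditional on the data. We estimate $R(\xi_{j,t}\pi)$ from the deleted points by

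$$
V_{j,t}(\pi)=E_{\sigma,\sigma'}\Big[\frac1{|\mathcal D|}\sum_{i\in\mathcal D}g(Z_{i,\sigma_i})\Big],\qquad
g(z)=\sum_{x\in\Gamma} H\big(z,S_z-S_z(\mathbf Z_\sigma)+S_z(\mathbf Z_{\sigma'})+x\big)\pi_z(x). \tag{3.1}
$$

An empty average is zero. Both $R(\pi)$ and $V_{j,t}(\pi)$ are linear in $\pi$ and bounded by $\|\pi\|$ in absolute value.

### 3.2. Extrapolation and combination of scales

Duplication adds noise, which we remove by extrapolation. For $1\le k\le K$ and $\mathcal I\subset\{1,\ldots,J\}$, define

$$
s_k=\frac{2(2k-1)^2}{J},\qquad c_k=\prod_{l\le K,\ l\ne k}\frac{s_l}{s_l-s_k},\qquad
\omega_{\mathcal I}=\sum_{k=1}^Kc_ks_k^{|\mathcal I|}(1-s_k)^{J-|\mathcal I|}.
$$

The $c_k$ are the Lagrange weights for extrapolating to zero from the nodes $s_k\le1/16$. By (A.1) in the Appendix, $|\omega_\emptyset|\le1/2$. With $j$ indexing the blocks of the first group, put

$$
A_t=\sum_{\mathcal I\ne\emptyset}\frac{\omega_{\mathcal I}}{1-\omega_\emptyset}\prod_{j\in \mathcal I}\xi_{j,t},\qquad
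\hat R_t(\pi)=\sum_{\mathcal I\ne\emptyset}\frac{\omega_{\mathcal I}}{1-\omega_\emptyset}\,V_{\min \mathcal I,\,t}\Big(\pi\prod_{j\in \mathcal I,\ j>\min \mathcal I}\xi_{j,t}\Big). \tag{3.2}
$$

Thus $\hat R_t(\pi)$ estimates $R(A_t\pi)$. Define $A_t'$ and $\hat R_t'$ in the same way from the second group, and let all four objects be zero for $t=1/2$. Telescoping the products $(1-A_t)(1-A_t')$ gives

$$
1=\sum_{t\in\mathcal T}\big\{(A_t-A_{t/2})(1-A'_{t/2})+(A'_t-A'_{t/2})(1-A_t)\big\}+(1-A_{t^*})(1-A'_{t^*}). \tag{3.3}
$$

We drop the last term and estimate each of the others:

$$
\hat R=\sum_{t\in\mathcal T}\big\{(\hat R_t-\hat R_{t/2})(1-A'_{t/2})+(\hat R'_t-\hat R'_{t/2})(1-A_t)\big\}. \tag{3.4}
$$

In (3.4) each difference of linear functionals is evaluated at the perturbation that follows it. The statistic $\hat R$ depends only on the sample and the rule. It involves neither $P$ nor a confidence level.

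## 4. Main Results

### 4.1. Risk estimation

Let $\|U\|_\psi=\inf\{s>0:E\exp(U^2/s^2)\le2\}$ denote the sub-Gaussian norm.

**Theorem 1.** *For every additive rule, every $P$ and every $n\ge3$, the estimate (3.4) satisfies $\|\hat R-R\|_\psi\le Cb^6/\sqrt n$. In particular,*

$$
\Pr(|\hat R-R|>\epsilon)\le2\exp(-cn\epsilon^2/b^{12})\qquad\text{for all }\epsilon>0 .
$$

### 4.2. Band- and binwidth selection

For an estimator (2.1) satisfying A.1 and A.2, identify $\Gamma=\mathbb Z/(2nQ+1)\mathbb Z$ with $\{-nQ,\ldots,nQ\}$. For each $\tau$, apply (3.4) to the scores $a_\tau$ and the loss

$$
H_\tau((x,y),s)=(1-\alpha)I(y\le\tau,\ s<0)+\alpha I(y>\tau,\ s\ge0).
$$

The integral of the result over $\tau\in[0,B]$ is our criterion. Given candidates $\lambda=1,\ldots,N$, denote their risks by $R^{(\lambda)}$ and their criteria by $\hat R^{(\lambda)}$. Let $\hat\lambda$ minimize $\hat R^{(\lambda)}$.

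**Theorem 2.** *Let $Y\in[0,B]$, and let $N$ candidates satisfy A.1 and A.2. For every $P$, $\alpha$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$
\max_\lambda|\hat R^{(\lambda)}-R^{(\lambda)}|\le CB\log^6(nQ)\sqrt{\frac{\log(2N/\gamma)}n}. \tag{4.1}
$$

*On this event, $R^{(\hat\lambda)}-\min_\lambda R^{(\lambda)}$ is at most twice the right side of (4.1). Moreover,*

$$
E\Big[R^{(\hat\lambda)}-\min_\lambda R^{(\lambda)}\Big]\le CB\log^6(nQ)\sqrt{\frac{\log(2N)}n}. \tag{4.2}
$$

All candidates are fitted to the full sample, and the minimum in (4.2) is inside the expectation. Ties and plateaus of the conditional distribution function are allowed. Since (4.1) is simultaneous, it also gives a confidence interval for the risk of a candidate selected in any way from the same data.

**Theorem 3.** *Let $2\le N\le2^n$, $\alpha=1/2$ and $B=Q=1$. There are at most $N$ candidates on a finite covariate space, all satisfying A.1 and A.2, such that every selector $\tilde\lambda$ has*

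$$
\sup_PE\Big[R^{(\tilde\lambda)}-\min_\lambda R^{(\lambda)}\Big]\ge c\sqrt{\frac{\log N}n}.
$$

*This holds even if $\tilde\lambda$ may also use an independent test sample of size $n$.*

## 5. Practical Issues

### 5.1. Kernel selection

Real scores $a_\tau=w(x,x')\{F_\delta(\tau,y')-\alpha\}$ with $0\le w\le1$, such as those of a Gaussian kernel, satisfy A.1 and A.2 once they are replaced by $\lfloor Qa_\tau\rfloor$. Suppose that $w_+(x)=\sum_iw(x,X_i)>0$. Then the rounded estimator at $x$ lies between the unrounded estimators at levels $\alpha$ and $\alpha+n/\{Qw_+(x)\}$. Taking $Q$ to be a higher fixed power of $n$ affects only the constant in Theorem 2. Our guarantees concern the rounded estimator.

Boundary kernels with negative weights may violate A.1. A binned estimator is nevertheless a function of $M+1$ weighted grid counts. If their summands are scaled to integers bounded by $Q$, Theorem 1 applies directly, with $b$ of order $M\log(nQ)$.

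### 5.2. Large families

Giving each of $p$ covariates its own bandwidth, from a grid of $k$ values, makes $\log N=p\log k$. Scores may also depend on the data through any statistic with finitely many values, since (4.1) covers all those values at once. For instance, the mid-ranks of an integer response are determined by its marginal counts. Using them adds at most $(B+1)\log(n+1)$ to $\log N$. We make no claim for the randomly broken ties in the rank-transformed estimator of De Gooijer and Yuan (2011).

### 5.3. Computation

Formula (3.4) is a finite sum, but drawing $\sigma'$ is a subset-sum problem, and we know of no efficient algorithm for it. The constants are also large. The theorems identify what is statistically attainable, and (3.4) is not proposed for routine use.

## 6. An Illustration

Let $\alpha=1/2$, $Y\in\{0,1\}$ and $\epsilon=n^{-1/3}$, with the following law.

- Each of the points $(X,Y)=(1,0)$ and $(2,1)$ has probability $(1-3\epsilon)/2$.
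- With probability $\epsilon$, $Y=0$ and $X$ is uniform on $\{4,\ldots,n^3\}$.
- With probability $2\epsilon$, $Y=1$ and $X$ is uniform on $\{n^3+1,\ldots,2n^3\}$.

Use the rectangular kernel $I(|x-x'|\le h)$ with $h\in\{1,\ldots,2n^3\}$. The fitted median is one exactly when ones outnumber zeros in the window.

Let $L(k)$ be the number of ones minus the number of zeros among observations with $X_i\le k$. With probability tending to one, the covariate values above 2 are distinct. With probability tending to one, also, $L$ first descends from $L(2)=O_P(\sqrt n)$ to a negative value and then ascends to a value above one. On these events exactly one bandwidth $h^*$ predicts correctly at both $x=1$ and $x=2$, and it has $L(1+h^*)=0$ and $L(2+h^*)=1$. Its risk is at most $3\epsilon/2$, while every other bandwidth has risk at least $(1-3\epsilon)/4$.

Deleting an observation at $x=1$ or $x=2$ reverses the prediction there under $h^*$. The delete-one criterion therefore tends to $1/2$ at $h^*$, whereas it tends to $1/4$ at $h=2n^3$. Hence delete-one CV has expected regret at least $1/4-o(1)$. By Theorem 2, the expected regret of $\hat\lambda$ is $O(n^{-1/2}\log^{13/2}n)$.

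## 7. Conclusions

For bounded losses and rules computed from a few polynomially bounded integer sums per prediction, the training sample certifies the risk of the final fit with the tail bound of a test sample, up to logarithmic factors. This determines, to the same accuracy, the worst-case cost of choosing among $N$ kernel conditional quantile estimators satisfying A.1 and A.2. We have not determined the best logarithmic factor, found an efficient algorithm, or proved the sub-Gaussian bound for unrounded real weights.

## Appendix: Proofs

If $m<32b$, then $n\le Cb^3$ and Theorem 1 is trivial. We therefore assume $m\ge32b$, so that $m\ge cn/b^2$ and $t^*\ge m/(64b)$.

We use two standard facts.

**(F1)** Conditional expectation does not increase the norm $\|\cdot\|_\psi$. If $\Pr(|U|>s\sqrt q)\le Ce^{-q}$ for all $q\ge1$, then $\|U\|_\psi\le C's$.

**(F2)** Let $\varepsilon_i$ be independent uniform signs, let $\mathcal A$ be a bounded set of real vectors, and put $\Theta=\sup_{u\in\mathcal A}|\sum_i\varepsilon_iu_i|$. If $\sup_{u\in\mathcal A}\sum_iu_i^2\le v$, then $\Pr(\Theta>E\Theta+\sqrt{8vx})\le e^{-x}$ for $x>0$. See Boucheron, Lugosi, and Massart (2013, Ch. 5).

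We also need bounds on the extrapolation weights. In the product defining $|c_k|$, the factors with $l>k$ exceed one. Extending it to all $l\ne k$ and using $\cos(\pi x/2)=\prod_{l\ge1}\{1-x^2/(2l-1)^2\}$ gives $|c_k|\le4/\{\pi(2k-1)\}$. Consequently

$$
\sum_{\mathcal I}|\omega_{\mathcal I}|\le\sum_k|c_k|\le\kappa:=2\log(eK),\qquad
|\omega_\emptyset|\le\sum_k|c_k|e^{-2(2k-1)^2}\le\frac12 . \tag{A.1}
$$

**An ideal perturbation.** The following device is used only in the analysis. Let $\mathbf U$ list the $2m$ points of block $j$. Draw $\sigma$ uniformly, and draw a fresh list $\mathbf Z^*$ from $P^m$ conditioned on $\phi_t(\mathbf Z^*)=\phi_t(\mathbf Z_\sigma)$. Let $\mathbf U^*$ be $\mathbf U$ with $\mathbf Z_\sigma$ replaced by $\mathbf Z^*$.

Given the anchors, both $\mathbf U$ and $\mathbf U^*$ have law $\mu=P^{2m}$. Also, $S_{T_i}(\mathbf U^*)=S_{T_i}(\mathbf U)$ for $i\le t$. Let $\zeta_{j,t}$ be the perturbation given by the law of $S_z(\mathbf U^*)-S_z(\mathbf U)$, conditional on the data.

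Call a perturbation *elementary* if it is a product, possibly empty, of factors $\xi_{j,t}$ or $\zeta_{j,t}$ from distinct blocks. It is then the conditional law of a random increment, defined jointly for all $z$. That increment depends only on those blocks, the anchors and independent randomization.

**Lemma 1.** *For $t\in\mathcal T$, the perturbation $1-A_t$ is the sum of a remainder of norm at most $2/n$ and a linear combination of terms $(1-\zeta_{j,t})\pi$. In each term, $j$ is a block of the first group and $\pi$ is an elementary perturbation of other blocks of that group. The coefficients are nonrandom, with absolute sum at most $J(1+\kappa)$. The same holds for $1-A'_t$ and the second group.*

**Proof.** Suppress $t$, and put

$$
\Pi(s)=\prod_{j=1}^J\{1-s+s\xi_j\},\qquad
\tilde\Pi(s)=\prod_{j=1}^J\{\tfrac12-s+s\xi_j+\tfrac12\zeta_j\}.
$$

By (3.2), $(1-\omega_\emptyset)(1-A_t)=\Pi(0)-\sum_kc_k\Pi(s_k)$. This equals

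$$
\{\Pi(0)-\tilde\Pi(0)\}-\sum_kc_k\{\Pi(s_k)-\tilde\Pi(s_k)\}+\mathcal E,\qquad
\mathcal E=\tilde\Pi(0)-\sum_kc_k\tilde\Pi(s_k).
$$

For $0\le s\le1/2$, replace the factors of $\Pi(s)$ by those of $\tilde\Pi(s)$ one at a time. This gives $\Pi(s)-\tilde\Pi(s)=\frac12\sum_j(1-\zeta_j)\pi_j$, where $\pi_j$ is a nonrandom convex combination of elementary perturbations not involving block $j$. In view of (A.1), it remains to show that $\|\mathcal E\|\le1/n$.

Fix the data, a point $z$ and a character $\chi$ of $\Gamma$. For block $j$, let

$$
\Phi=E_\sigma\big[\chi(S_z(\mathbf Z_\sigma))\mid\phi_t(\mathbf Z_\sigma)\big],\qquad r_j=E_\sigma|\Phi|^2\in[0,1].
$$

Given the fingerprint, $\sigma$ and $\sigma'$ are independent and identically distributed. Hence the Fourier coefficient of $\xi_j$ at $\chi$ is $r_j$. Given the fingerprint, $\mathbf Z^*$ is also independent of $\sigma$. Hence the coefficient of $\zeta_j$ has modulus at most $E_\sigma|\Phi|\le\sqrt{r_j}$.

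For complex $|s|\le1/4$, the $j$th factor of $\tilde\Pi(s)$ therefore has a coefficient of modulus at most

$$
\frac{1+\sqrt{r_j}}2+\frac{1-r_j}4\le1 .
$$

So the coefficient $p(s)$ of $\tilde\Pi(s)$ is a polynomial bounded by one on this disc. By the residue theorem,

$$
p(0)-\sum_kc_kp(s_k)=\frac1{2\pi \mathrm i}\oint_{|s|=1/4}\frac{p(s)}s\prod_{k=1}^K\frac{s_k}{s_k-s}\,ds .
$$

Since $s_k\le1/16$, this has modulus at most $3^{-K}\le e^{-b}$. Fourier inversion gives $\|\mathcal E\|\le|\Gamma|e^{-b}=1/n$. ∎

The next lemma shows that agreement at the anchors forces approximate agreement elsewhere. For probability measures $\nu,\nu'$ on $\mathcal Z^{2m}$, put

$$
\Delta(z)=\max_{x\in\Gamma}\Big|\int H(z,x+S_z(\mathbf u))\,(\nu-\nu')(d\mathbf u)\Big| .
$$

The maximum over $x$ will absorb the contribution of all other observations, including the anchors themselves.

**Lemma 2.** *Let $q\ge1$ and $t\in\mathcal T$. Let $W_1,\ldots,W_p$, with $p\ge t$, be a sample from $P$ independent of the anchors. With probability at least $1-e^{-q}$,*

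$$
\frac1p\sum_{i=1}^p\Delta(W_i)^2\le\frac{Cqb\log n}t
$$

*simultaneously for all $\nu,\nu'\le e^q\mu$ such that $\Delta(T_1)=\cdots=\Delta(T_t)=0$.*

**Proof.** Let $\eta=2^{-l}$, with $l$ an integer in $[0,\log_2n]$, and let $k=\lceil64b/\eta^2\rceil$. For a $2k$-tuple $\mathbf v$ of lists, define $\Delta_{\mathbf v}$ like $\Delta$, using the empirical measures of the first $k$ and the last $k$ lists. Put $\mathcal B_{\mathbf v}=\{z:\Delta_{\mathbf v}(z)>\eta/2\}$ and

$$
\Lambda(\mathbf v)=\frac t{4p}\sum_{i\le p}I(W_i\in\mathcal B_{\mathbf v})-\sum_{i\le t}I(T_i\in\mathcal B_{\mathbf v}).
$$

For fixed $\mathbf v$,

$$
Ee^{\Lambda(\mathbf v)}\le\exp\big[P(\mathcal B_{\mathbf v})\{p(e^{t/(4p)}-1)-t(1-e^{-1})\}\big]\le1 .
$$

By Markov's inequality, with probability at least $1-e^{-q}$ we have $\int e^\Lambda d\mu^{2k}\le ne^q$ for all the values of $\eta$, of which there are at most $n$. Work on this event.

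Take any admissible $\nu,\nu'$, and draw $\mathbf v$ from $\nu^k\times\nu'^k\le e^{2kq}\mu^{2k}$. Jensen's inequality gives

$$
E_{\mathbf v}\Lambda(\mathbf v)\le2kq+q+\log n .
$$

For every $z$, Hoeffding's inequality and a union bound over $\Gamma$ give

$$
\Pr\nolimits_{\mathbf v}\big(|\Delta_{\mathbf v}(z)-\Delta(z)|\ge\eta/2\big)\le2|\Gamma|e^{-k\eta^2/32}\le1/n .
$$

Thus each of the $t$ anchors lies in $\mathcal B_{\mathbf v}$ with probability at most $1/n$. Each $z$ with $\Delta(z)>\eta$ lies in it with probability at least $1/2$. Therefore

$$
\frac t{8p}\sum_iI(\Delta(W_i)>\eta)\le1+E_{\mathbf v}\Lambda(\mathbf v)\le\frac{Cqb}{\eta^2}.
$$

Since $\Delta\le2$, we have $\Delta^2\le4n^{-2}+4\sum_\eta\eta^2I(\Delta>\eta)$. Summing over $\eta$ completes the proof. ∎

**Lemma 3.** *Let $j\ne j'$ be blocks, and let $t,t'\in\mathcal T$ satisfy $t\le2t'$. Each of the following variables has $\|\cdot\|_\psi$-norm at most $Cb\sqrt{(\log n)/m}$.*

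(i) *$V_{j,t}((1-\zeta_{j',t'})\pi)-R(\xi_{j,t}(1-\zeta_{j',t'})\pi)$, where $\pi$ is elementary and involves neither $j$ nor $j'$.*

(ii) *$V_{j,1}(\pi)-R(\xi_{j,1}\pi)$, where $\pi$ is elementary and does not involve $j$.*

(iii) *$R((1-\zeta_{j',t^*})\pi)$, where $\pi$ is elementary and does not involve $j'$.*

**Proof.** We write each variable as the conditional expectation, given the data, of a variable $D$ with $|D|\le4$. By (F1), it suffices to show that

$$
\Pr\big(|D|>Cb\sqrt{q(\log n)/m}\big)\le Ce^{-q}.
$$

We may assume $1\le q\le m/32$, since for larger $q$ the event is empty.

*Change of measure.* Let $(\sigma,\sigma')$ be the swap in block $j$. Let $\Pr_0$ be the law under which $\sigma'$ is instead uniform and independent of everything else. The true law has density

$$
I\big(\phi_t(\mathbf Z_{\sigma'})=\phi_t(\mathbf Z_\sigma)\big)/\varpi
$$

with respect to $\Pr_0$. Here $\varpi$ is the fraction of vectors in $\{0,1\}^m$ that give the same fingerprint as $\sigma$. There are at most $e^{tb}$ fingerprints, so $\Pr(\varpi<e^{-tb-q})\le e^{-q}$. Thus, for every event $\mathcal F$,

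$$
\Pr(\mathcal F)\le e^{-q}+e^{tb+q}\Pr\nolimits_0(\mathcal F). \tag{A.2}
$$

We have $\Pr_0(|\mathcal D|<m/4)\le e^{-m/8}$ and $tb\le m/32$. Hence

$$
\Pr(|\mathcal D|<m/4)\le2e^{-q}. \tag{A.3}
$$

*Part (i).* Let $(\mathbf U,\mathbf U^*)$ realize $\zeta_{j',t'}$. Let $x_z$ be the sum at $z$ over all observations outside block $j'$, after the swap in block $j$ and the random changes that realize $\pi$. Put

$$
G(z)=H(z,x_z+S_z(\mathbf U))-H(z,x_z+S_z(\mathbf U^*)).
$$

Write $W_i=Z_{i,\sigma_i}$ for the selected points of block $j$. For given $\sigma$ and $\sigma'$, the function $z\mapsto x_z$ does not involve the deleted points $W_i$, $i\in\mathcal D$.

Let $W_1',\ldots,W_m'$ be a fresh sample from $P$, and set

$$
D=\frac1{|\mathcal D|}\sum_{i\in\mathcal D}\{G(W_i)-G(W_i')\},
$$

with $D=-G(W_1')$ if $\mathcal D$ is empty. By (3.1), the variable in (i) is the conditional expectation of $D$ given the data. Because of (A.3), we may restrict attention to the event $|\mathcal D|\ge m/4$.

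Given the anchors, $(\mathbf U,\mathbf U^*)$ is independent of all the other variables that define $D$. Let $E_U$ denote integration over this pair alone. Let $f$ range over functions of the pair with $0\le f\le e^q$ and $E_Uf=1$, and write $G_f(z)=E_U[fG(z)]$. Define

$$
\Theta=\sup_f\frac1{|\mathcal D|}\Big|\sum_{i\in\mathcal D}\{G_f(W_i)-G_f(W_i')\}\Big|,\qquad
v=\sup_f\frac1{|\mathcal D|^2}\sum_{i\in\mathcal D}\{G_f(W_i)-G_f(W_i')\}^2 .
$$

Only finitely many $\Gamma$-valued functions of the pair enter here, so the suprema are finite-dimensional and measurable. We proceed in three steps.

First, suppose that $\{D>\Theta\}$ or $\{D<-\Theta\}$ had conditional probability at least $e^{-q}$ under $E_U$. Its normalized indicator would then be an admissible $f$, contradicting the definition of $\Theta$. Hence

$$
\Pr(|D|>\Theta,\ |\mathcal D|\ge m/4)\le2e^{-q}. \tag{A.4}
$$

Second, under the density $f$, the lists $\mathbf U$ and $\mathbf U^*$ have laws $\nu,\nu'\le e^q\mu$. Their sums agree at the first $t'$ anchors, so the associated $\Delta$ vanishes there. Also $|G_f(z)|\le\Delta(z)$, whatever the value of $x_z$. Apply Lemma 2 to the $2m$ points of block $j$ together with the $m$ fresh points. Combining the result with the bound $|G_f|\le2$ gives

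$$
\Pr(v>v_0,\ |\mathcal D|\ge m/4)\le e^{-q},\qquad v_0=\frac Cm\min\Big\{1,\frac{qb\log n}{t'}\Big\}. \tag{A.5}
$$

Third, work under $\Pr_0$. Given $\sigma$, $\sigma'$, the anchors and the variables defining $x_z$, the points $W_i,W_i'$ $(i\in\mathcal D)$ are independent with law $P$. We may therefore insert independent uniform signs $\varepsilon_i$ in the sums defining $D$ and $\Theta$, without changing the joint law of $(\Theta,v,|\mathcal D|)$. Call the results $D_\varepsilon$ and $\Theta_\varepsilon$. For $s>0$, Jensen's inequality and $f\le e^q$ yield

$$
\exp(sE_\varepsilon\Theta_\varepsilon)\le e^qE_UE_\varepsilon e^{s|D_\varepsilon|}\le2\exp(q+8s^2/|\mathcal D|).
$$

Thus $E_\varepsilon\Theta_\varepsilon\le C\sqrt{q/m}$. By (F2), the event

$$
\Big\{\Theta>C\sqrt{q/m}+\sqrt{8v_0(tb+2q)},\quad v\le v_0,\quad|\mathcal D|\ge m/4\Big\}
$$

has $\Pr_0$-probability at most $e^{-tb-2q}$. By (A.2), its true probability is at most $2e^{-q}$. Since $t\le2t'$, the number of anchors cancels:

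$$
v_0(tb+2q)\le\frac{Cqb\log n}{mt'}\,tb+\frac{Cq}m\le\frac{Cqb^2\log n}m .
$$

Together with (A.3)–(A.5), this proves (i).

*Part (ii).* Let $G(z)$ now be the loss at $z$ after the swap in block $j$ and the changes that realize $\pi$. Take $D=|\mathcal D|^{-1}\sum_{i\in\mathcal D}G(W_i)-\int G\,dP$. Under $\Pr_0$, given $\sigma$ and $\sigma'$, the deleted points form a sample from $P$ independent of $G$. Hoeffding's inequality gives

$$
\Pr\nolimits_0(|D|>s,\ |\mathcal D|\ge m/4)\le2e^{-ms^2/8}.
$$

Take $s^2=8(b+2q)/m$, and apply (A.2) and (A.3) with $t=1$.

*Part (iii).* Define $G$ and $G_f$ as in part (i), with $t'=t^*$ and with only the changes that realize $\pi$ entering $x_z$. Take $D=m^{-1}\sum_{i\le m}G(W_i')$. As in (A.4), except with probability $2e^{-q}$,

$$
|D|\le\sup_f\Big|\frac1m\sum_{i\le m}G_f(W_i')\Big| .
$$

By the Cauchy–Schwarz inequality and Lemma 2, the right side is at most $(Cqb\log n/t^*)^{1/2}$, except with probability $e^{-q}$. The claim follows from $t^*\ge m/(64b)$. ∎

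**Proof of Theorem 1.** Apply $R(\cdot)$ to (3.3) and subtract the result from (3.4). This expresses $\hat R-R$ as a signed sum of at most $4|\mathcal T|+1\le C\log n$ terms of three kinds.

The first kind is $\hat R_t(1-A'_{t'})-R(A_t(1-A'_{t'}))$ with $t,t'\in\mathcal T$ and $t\le2t'$, or the same expression with the groups exchanged. Expand $A_t$ and $\hat R_t$ by (3.2), and expand $1-A'_{t'}$ by Lemma 1. Up to an error of at most $C\kappa/n$, we obtain a linear combination of variables from Lemma 3(i). Its coefficients are nonrandom, with absolute sum at most $CJ\kappa^2$.

The second kind is the single term $\hat R_1(1)-R(A_1)$. It is a combination of variables from Lemma 3(ii), with absolute coefficient sum at most $2\kappa$.

The third kind is the single term $R((1-A_{t^*})(1-A'_{t^*}))$. Expand the first factor by (3.2) and the second by Lemma 1. Up to $C\kappa/n$, this gives a combination of variables from Lemma 3(iii), with absolute coefficient sum at most $CJ\kappa^2$.

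The triangle inequality now yields

$$
\|\hat R-R\|_\psi\le CJ\kappa^2b\,\frac{(\log n)^{3/2}}{\sqrt m}\le\frac{C\kappa^2b^4(\log n)^{3/2}}{\sqrt n}\le\frac{Cb^6}{\sqrt n},
$$

because $\log n\le b$ and $\kappa^2\le C\sqrt b$. The tail bound follows from Markov's inequality. ∎

**Proof of Theorem 2.** By A.1, for $\tau\ne\hat\theta(x)$ the inequality $\tau<\hat\theta(x)$ is equivalent to $\sum_ia_\tau(x,Z_i)<0$. Hence

$$
\rho_\alpha(y-\hat\theta(x))=\int_0^BH_\tau\Big((x,y),\sum_ia_\tau(x,Z_i)\Big)d\tau .
$$

By A.2, each integrand is the loss of an additive rule with $b=\log\{n(2nQ+1)\}\le3\log(nQ)$. Theorem 1 and the integral triangle inequality give

$$
\|\hat R^{(\lambda)}-R^{(\lambda)}\|_\psi\le CB\log^6(nQ)/\sqrt n .
$$

A union bound proves (4.1). Since $\hat\lambda$ minimizes the criterion, its regret is at most twice the left side of (4.1). Integrating the tail gives (4.2). ∎

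**Proof of Theorem 3.** We use the usual hypercube argument; see Devroye, Györfi, and Lugosi (1996, Ch. 14). Let $p=\lfloor\log_2N\rfloor$, $\epsilon=\sqrt{p/n}/6$ and $Y\in\{0,1\}$.

The covariate has levels $1,\ldots,p+2$. Levels $p+1$ and $p+2$ each have probability $1/3$, with $Y=0$ and $Y=1$ respectively. Level $i\le p$ has probability $1/(3p)$, with $\Pr(Y=1\mid X=i)=(1+\epsilon\beta_i)/2$. Let $\beta$ be uniform on $\{-1,1\}^p$.

Index the candidates by $\lambda\in\{p+1,p+2\}^p$. Their scores are $w(x,x')\{2I(y'\le\tau)-1\}$, where $w(i,x')=I(x'=\lambda_i)$ for $i\le p$ and $w(x,x')=I(x'=x)$ for $x>p$.

Let $\mathcal F$ be the event that level $p+2$ occurs in the training sample, so that $\Pr(\mathcal F)\ge1/3$. On $\mathcal F$ the candidates realize all binary predictions on the first $p$ levels and agree on the other two. A selector thus guesses each $\beta_i$, and each wrong guess adds $\epsilon/(6p)$ to its regret.

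Condition on the covariates of all $2n$ training and test observations, and let $n_i$ of them equal $i$. The Kullback–Leibler divergence between the two possible response laws at level $i$ is at most $3\epsilon^2$. By Pinsker's inequality, the guess of $\beta_i$ is wrong with probability at least $\{1-(3n_i\epsilon^2/2)^{1/2}\}/2$.

Since $En_i=2n/(3p)$, the probability that $\mathcal F$ occurs and the guess is wrong is at least $(1/3-\epsilon\sqrt{n/p})/2=1/12$. The expected regret, averaged over $\beta$, is therefore at least $\epsilon/72\ge c\sqrt{(\log N)/n}$. ∎
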